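\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}

\newcommand{\CMAELCD}{\textbf{CMAEL(CD)}}
\newcommand{\di}[1]{\mathbf{D}_{#1}}
\newcommand{\co}[1]{\mathbf{C}_{#1}}
\newcommand{\vp}{\varphi}
\newcommand{\De}{\Delta}
\newcommand{\Ga}{\Gamma}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\ecl}{\mathsf{ecl}}
\newcommand{\CSE}{\mathcal{CSE}}
\newcommand{\F}{\mathcal{F}}

\title{A short correctness proof of the tableau procedure for the epistemic
logic with coalitional common and distributed knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short correctness proof of the tableau for CMAEL(CD)}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
Ajspur, Goranko and Shkatov proved that a finite set of formulae of the
epistemic logic \CMAELCD\ has a model iff it has a Hintikka structure iff its
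incremental tableau, built in exponential time with restricted analytic cuts,
is open. We give a short, self-contained proof of this theorem. A Hintikka
structure is turned into a model in one step: for each relevant formula
$\di{A}\vp$, every member of the coalition $A$ holds one bit, and the parity
of these bits records whether the formula is in the label of the current
state. No pseudo-models, unravellings or bisimulations are needed, and an open
tableau yields a finite model of singly exponential size.
\end{abstract}
\keywords{epistemic logic, distributed knowledge, common knowledge, tableau,
finite model}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Epistemic logics are a standard tool for describing what the components of a
distributed or multiagent system know~\cite{FHMV95}. Two notions of group
knowledge are central there. A fact is \emph{common knowledge} in a coalition
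if all members know it, know that they all know it, and so on. It is
\emph{distributed knowledge} if it follows from their pooled information. The
logic \CMAELCD\ has both operators for every non-empty coalition.

\subsection{The logic and its decision procedure}

Ajspur, Goranko and Shkatov~\cite{AGS} gave an incremental tableau procedure
for \CMAELCD, in the tradition of Pratt~\cite{Pratt80}. Their main result is
that, for a finite set of formulae, having a model, having a Hintikka
structure and having an open tableau are equivalent, and that the tableau can
be computed in exponential time. We prove all of this for their procedure,
including its restrictions on cuts. We add only the convention that no set is
generated twice while a node is being expanded, which serves to make the
expansion terminate.

The main obstacle is that the accessibility relation of a coalition must be
the \emph{intersection} of those of its members. A tableau reuses its states,
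so two states may be linked for agent $a$ and for agent $b$ although they
disagree on the distributed knowledge of $\{a,b\}$. In~\cite{AGS} this is
repaired in two stages. The relations are first closed to give a
\emph{pseudo-model}, in which coalitions have relations of their own. The
pseudo-model is then unravelled into an infinite tree, the intersection
property is verified by comparing paths, and truth is transferred by a
bisimulation.

We replace both stages by one definition. The bit that says whether
$\di{B}\vp$ is in the label of a state is written as a sum modulo $2$, with
one summand for each member of $B$, and each agent sees only her own summands.
A coalition containing $B$ can then recover the bit. For any other coalition,
the bit can be changed unnoticed by flipping the summand of an outsider. These
two observations are all that the truth lemma needs.

\subsection{Related work and comparison}

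The unravelling in~\cite{AGS} adapts that of Fagin, Halpern and
Vardi~\cite{FHV92}. The following later work is closest to ours.

\begin{itemize}
\item W\'ang and {\AA}gotnes~\cite{WA20} simplify completeness proofs for
  axiomatic systems with distributed and common knowledge by building a
  tree-like canonical model directly. Its worlds are still paths, and its
  \textbf{S5} relations are defined through common initial segments.
\item Balbiani and van Ditmarsch~\cite{BvD24} (see also~\cite{BvDL26}) turn
  pseudo-models into models without trees. They pair worlds with functions
  whose values are sets of worlds, and encode the equivalence classes of
  coalitions by symmetric differences. We owe to this work the idea of
  enforcing intersections by copies and sums modulo $2$. We apply it to single
  formulae in labels rather than to equivalence classes. As a result no
  pseudo-model has to be built first, an agent's relation is just equality of
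  her bits, and the number of copies of a state does not depend on the number
  of states. Splitting a bit in this way is the familiar additive secret
  sharing scheme; see, e.g.,~\cite{ISN87}.
\item Murai, Liu and Sano~\cite{MLS26} prove the analytic cut property for
  sequent calculi with distributed knowledge, without common knowledge. They
  construct finite pseudo-models and appeal to earlier completeness theorems
  for the passage to models.
\end{itemize}

Our main simplification is thus the model construction
(Lemma~\ref{lem:model}). The arguments about the tableau itself keep the ideas
of~\cite{AGS}: an eventuality is realized by following a path in a model, and
cuts anticipate the boxes that may appear in a successor. We shorten them in
two ways. The notion of an $A$-stable box merges the four cut conditions into
one and removes the corresponding case analysis. A maximality argument
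supplies the expansions needed for soundness. No result from the literature is
used in the proofs.

\subsection{Structure of the paper}

Section~\ref{sec:logic} fixes the logic. Section~\ref{sec:hintikka} proves the
equivalence of Hintikka structures and models. Section~\ref{sec:tableau}
recalls the procedure, Section~\ref{sec:correct} proves it sound and complete,
and Section~\ref{sec:complexity} bounds its running time and the size of the
resulting model.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Syntax and semantics}
\label{sec:logic}

\subsection{Syntax of \CMAELCD}

Fix a set $\AP$ of atoms and a finite non-empty set $\Sigma$ of agents. A
\emph{coalition} is a non-empty subset of $\Sigma$; the letters $A,B,E$ always
denote coalitions. Formulae are given by
\[
\vp ::= p \mid \neg\vp \mid (\vp\wedge\vp) \mid \di{A}\vp \mid \co{A}\vp
\qquad (p\in\AP).
\]
We write $\di{a}$ for $\di{\{a\}}$. The formulae $\di{A}\vp$ and $\co{A}\vp$
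are \emph{boxes}, and the formulae $\neg\co{A}\vp$ are \emph{eventualities}.
For an eventuality $\xi=\neg\co{A}\vp$ and $a\in A$, put
$\xi_a=\neg\di{a}\co{A}\vp$. Throughout, $\Theta$ is a finite set of formulae.

\subsection{Epistemic models}

\begin{definition}
A \emph{model} consists of a non-empty set $W$ of worlds, an equivalence
relation $\sim_a$ on $W$ for each agent $a$, and a set $L(w)\subseteq\AP$ of
true atoms for each $w\in W$. Put ${\sim_A}=\bigcap_{a\in A}{\sim_a}$. An
\emph{$A$-path} is a sequence
$w_0\sim_{a_0}w_1\sim_{a_1}\dots\sim_{a_{m-1}}w_m$ with $m\ge0$ and all
$a_i\in A$.

The Boolean connectives have their usual meaning. The formula $\di{A}\vp$ is
true at $w$ if $\vp$ is true at every $v\sim_A w$, and $\co{A}\vp$ is true at
$w$ if $\vp$ is true at the end of every $A$-path from $w$. A set of formulae
is true at $w$ if all its members are, and is \emph{satisfiable} if it is true
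at a world of some model.
\end{definition}

\begin{definition}
The \emph{$A$-stable} boxes are the formulae $\di{B}\vp$ with $B\subseteq A$
and the formulae $\co{B}\vp$ with $B\cap A\ne\emptyset$.
\end{definition}

\begin{proposition}
\label{prop:stable}
If $w\sim_A v$, then every $A$-stable box has the same truth value at $w$ and
at $v$. In particular, an eventuality $\xi$ is equivalent to each $\xi_a$.
\end{proposition}

\begin{proof}
If $B\subseteq A$, then $w$ and $v$ lie in the same $\sim_B$-class. If $B$
meets $A$, then they are joined by a $B$-path, so $B$-paths from them reach
the same worlds. For the last claim, $\co{A}\vp$ is $\{a\}$-stable when
$a\in A$, and so is equivalent to $\di{a}\co{A}\vp$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hintikka structures for \CMAELCD}
\label{sec:hintikka}

\subsection{Fully expanded sets and Hintikka structures}

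As in~\cite{AGS}, formulae are decomposed according to the following tables.
\[
\begin{array}[t]{|c|c|}
\hline
\ \alpha\text{-formula}\ & \text{components}\\
\hline
\neg\neg\vp & \vp\\
\vp\wedge\psi & \vp,\ \psi\\
\di{A}\vp & \di{A}\vp,\ \vp\\
\co{A}\vp & \ \vp,\ \di{a}\co{A}\vp\ (a\in A)\ \\
\hline
\end{array}
\qquad
\begin{array}[t]{|c|c|}
\hline
\beta\text{-formula} & \text{components}\\
\hline
\neg(\vp\wedge\psi) & \neg\vp,\ \neg\psi\\
\ \xi=\neg\co{A}\vp\ & \ \neg\vp,\ \xi_a\ (a\in A)\ \\
\hline
\end{array}
\]
By reflexivity and Proposition~\ref{prop:stable}, all components of a true
$\alpha$-formula are true, and so is some component of a true $\beta$-formula.

\begin{definition}
A set of formulae is \emph{patently inconsistent} if it contains some formula
together with its negation. It is \emph{fully expanded} if it is not patently
inconsistent and contains all components of each of its $\alpha$-formulae and
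some component of each of its $\beta$-formulae.
\end{definition}

Let $\Sub(\Ga)$ be the set of subformulae of members of $\Ga$. We use the
following versions of the closure and the extended closure:
\begin{align*}
\cl(\Ga)&=\Sub(\Ga)\cup\{\di{a}\co{A}\vp\mid \co{A}\vp\in\Sub(\Ga),\ a\in A\},\\
\ecl(\Ga)&=\cl(\Ga)\cup\{\neg\vp\mid\vp\in\cl(\Ga)\}.
\end{align*}
Both sets are closed under subformulae. The set $\ecl(\Ga)$ is also closed
under components and under passing from $\neg\di{A}\vp$ to $\neg\vp$.

\begin{definition}
A \emph{Hintikka structure} consists of a non-empty set $S$ of states, a
binary relation $R_A$ on $S$ for each coalition $A$, and a set $H(s)$ of
formulae for each $s\in S$, such that:
\begin{enumerate}[label=\textup{(CH\arabic*)},leftmargin=*]
\item\label{CH1} every $H(s)$ is fully expanded;
\item\label{CH2} if $\neg\di{A}\vp\in H(s)$, then $\neg\vp\in H(t)$ for some
  $t$ with $sR_At$;
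\item\label{CH3} if $sR_At$, then $H(s)$ and $H(t)$ contain the same formulae
  $\di{B}\vp$ with $B\subseteq A$;
\item\label{CH4} if $\neg\co{A}\vp\in H(s)$, then $\neg\vp\in H(t)$ for some
  $t$ reachable from $s$ in zero or more steps along relations $R_B$ with
  $B\subseteq A$.
\end{enumerate}
It is a Hintikka structure \emph{for $\Theta$} if $\Theta\subseteq H(s)$ for
some $s$.
\end{definition}

\subsection{Equivalence of Hintikka structures and models}

\begin{lemma}
\label{lem:model}
If there is a Hintikka structure for $\Theta$ with set of states $S$, then
$\Theta$ is satisfiable in a model with $2^d\cdot|S|$ worlds, where
$d=\sum_{\di{B}\vp\in\Sub(\Theta)}(|B|-1)$.
\end{lemma}

\begin{proof}
A world is a pair $(s,x)$, where $s\in S$ and $x$ assigns a bit $x_a(\delta)$
to each formula $\delta=\di{B}\vp\in\cl(\Theta)$ and each $a\in B$, so that
\[
\sum_{a\in B}x_a(\delta)\ \text{ is odd}\quad\text{iff}\quad\delta\in H(s).
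\]
There are $2^{|B|-1}$ choices for each $\delta$, hence $2^d$ worlds for each
$s$. Writing $x_a$ for the tuple of all bits of agent $a$, define
\[
(s,x)\sim_a(t,y)\ \text{ iff }\ x_a=y_a,
\qquad\qquad L(s,x)=H(s)\cap\AP .
\]
This is a model, and it has two properties.
\begin{enumerate}[label=(\alph*)]
\item \emph{If $(s,x)\sim_A(t,y)$ and $\di{A}\psi\in H(s)\cap\cl(\Theta)$,
  then $\psi\in H(t)$.}

  Indeed, $x$ and $y$ assign the same bits to $\di{A}\psi$. So
  $\di{A}\psi\in H(t)$, and \ref{CH1} applies.

\item \emph{If $(s,x)$ is a world and $sR_At$, then $(s,x)\sim_A(t,y)$ for
  some world $(t,y)$.}

  Indeed, if $\delta=\di{B}\vp\in\cl(\Theta)$ lies in exactly one of $H(s)$
  and $H(t)$, then $B\not\subseteq A$ by \ref{CH3}. Obtain $y$ from $x$ by
  flipping, for each such $\delta$, the bit $x_b(\delta)$ of one agent
  $b\in B\setminus A$.
\end{enumerate}

It remains to show, by induction on $\vp\in\Sub(\Theta)$, that at every world
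$(s,x)$ the formula $\vp$ is true if $\vp\in H(s)$, and false if
$\neg\vp\in H(s)$. For atoms and Boolean connectives this follows from the
definition of $L$ and \ref{CH1}. For $\vp=\di{A}\psi$, the first half follows
from (a), and the second from \ref{CH2} and (b).

Let $\vp=\co{A}\psi$. If $\vp\in H(s)$ and $(s,x)\sim_a(t,y)$ with $a\in A$,
then $\di{a}\vp\in H(s)\cap\cl(\Theta)$, so $\vp\in H(t)$ by (a). Thus $\vp$,
and with it $\psi$, lies in every label along every $A$-path from $(s,x)$, and
$\vp$ is true at $(s,x)$. If $\neg\vp\in H(s)$, apply (b) to each step
provided by \ref{CH4}. This gives an $A$-path from $(s,x)$ to a world $(t,y)$
with $\neg\psi\in H(t)$, so $\vp$ is false at $(s,x)$. \qed
\end{proof}

\begin{example}
Let $\Theta=\{\di{\{a,b\}}p,\neg\di{a}p,\neg\di{b}p\}$. It has a Hintikka
structure with two states, $H(s)=\Theta\cup\{p\}$, $H(t)=\{\neg p\}$,
$R_{\{a\}}=R_{\{b\}}=\{(s,t)\}$ and no other edges. The states cannot serve
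as worlds, since $s\sim_at$ and $s\sim_bt$ would falsify $\di{\{a,b\}}p$. The
construction gives four worlds, $(s,01)$, $(s,10)$, $(t,00)$ and $(t,11)$,
where we show only the bits of $\di{\{a,b\}}p$. Agent $a$ sees the first bit,
agent $b$ sees the second, and $p$ is true iff they differ.
\end{example}

\begin{theorem}
\label{thm:hintikka}
$\Theta$ is satisfiable iff there is a Hintikka structure for $\Theta$.
\end{theorem}

\begin{proof}
Given a model, put $R_A={\sim_A}$ and label each world with the formulae true
at it. Then \ref{CH3} follows from Proposition~\ref{prop:stable}, and the
other conditions from the semantics. The converse is Lemma~\ref{lem:model}.
\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Tableau procedure for \CMAELCD}
\label{sec:tableau}

This section restates the procedure of~\cite{AGS}. For a set $\Phi$ of
formulae, let
\[
\Phi^A=\{\di{B}\psi\in\Phi\mid B\subseteq A\}\ \cup\
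\{\neg\gamma\in\Phi\mid\gamma\text{ is an $A$-stable box}\}.
\]

\subsection{Cut-saturated expansions}

\begin{definition}
\label{def:cse}
To \emph{expand} a finite set $\Ga$, start with the family $\F=\{\Ga\}$ and
apply the following operations to sets $\Phi\in\F$ until none of them changes
$\F$.
\begin{description}
\item[$(\alpha)$] If an $\alpha$-formula of $\Phi$ has a component outside
  $\Phi$, replace $\Phi$ by its extension with all components of that formula.
\item[$(\beta)$] If a $\beta$-formula of $\Phi$ has no component in $\Phi$,
  replace $\Phi$ by the sets $\Phi\cup\{\psi\}$, one for each component $\psi$.
\item[\textup{(cut)}] If $\Phi$ contains some $\neg\di{A}\vp$, and
  $\gamma\in\Sub(\Phi^A)$ is an $A$-stable box with
  $\gamma,\neg\gamma\notin\Phi$, replace $\Phi$ by $\Phi\cup\{\gamma\}$ and
  $\Phi\cup\{\neg\gamma\}$.
\item[\textup{(ev)}] If $\neg\co{A}\vp\in\Phi$ has a component in $\Phi$ but
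  $\neg\vp\notin\Phi$, add $\Phi\cup\{\neg\vp\}$ to $\F$, keeping $\Phi$.
\end{description}
Patently inconsistent sets, including $\Ga$ if it is one, are not admitted to
$\F$, and no set is admitted twice. The order of operations is arbitrary,
except that the eventualities of $\Ga$ have \emph{priority}: if one of them
has no component in $\Phi$, then $\Phi$ may be replaced only by applying
$(\beta)$ to an eventuality of $\Ga$.

A set is \emph{generated} if it belongs to $\F$ at some stage. The final
family is denoted by $\CSE(\Ga)$, and its members are the \emph{cut-saturated
expansions} of $\Ga$.
\end{definition}

Every generated set lies between $\Ga$ and $\ecl(\Ga)$, and it enters and
leaves $\F$ at most once, so the expansion terminates. The members of
$\CSE(\Ga)$ are fully expanded, and (cut) does not apply to them.

\begin{remark}
The side condition of (cut) is the disjunction of the four conditions
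$C_{11},C_{12},C_{21},C_{22}$ of~\cite{AGS}. The first index tells whether
$\gamma$ is a $\mathbf{D}$-box or a $\mathbf{C}$-box. The second tells whether
the member of $\Phi^A$ in which it occurs is a possibly negated
$\mathbf{D}$-box or an eventuality. The ban on admitting a set twice is not
spelled out in~\cite{AGS}. It stops (ev) from restoring a replaced set over
and over, and we use it only for termination and the time bound.
\end{remark}

\subsection{Phases of the procedure}

\subsubsection{Construction phase.}
The nodes are sets of formulae of two kinds, \emph{prestates} and
\emph{states}; equal nodes of the same kind are identified. Start with the
prestate $\Theta$ and apply each instance of the following rules once.
\begin{description}
\item[(SR)] For a prestate $\Ga$, add the members of $\CSE(\Ga)$ as states.
\item[(DR)] For a state $\De$ and $\chi=\neg\di{A}\vp\in\De$, add the prestate
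  \[
  \Ga(\De,\chi)=\{\neg\vp\}\cup(\De^A\setminus\{\chi\}).
  \]
\end{description}

\subsubsection{Prestate elimination phase.}
For all $\De$ and $\chi$ as in (DR), draw an arrow $\De\xrightarrow{\chi}\De'$
to every $\De'\in\CSE(\Ga(\De,\chi))$. Then drop the prestates. The result is
the \emph{initial tableau}.

\subsubsection{State elimination phase.}
An eventuality $\xi=\neg\co{A}\vp$ is \emph{realized} at $\De$ if the current
tableau has a path $\De=\De_0\to\dots\to\De_m$, $m\ge0$, such that
$\neg\vp\in\De_m$, $\xi\in\De_i$ for $i<m$, and every arrow has a label of the
form $\neg\di{a}\psi$ with $a\in A$. Apply the following rules, in any order,
for as long as possible.
\begin{description}
\item[(E1)] Remove a state that contains some $\chi=\neg\di{A}\vp$ and has no
  $\chi$-arrow to a remaining state.
\item[(E2)] Remove a state that contains an eventuality not realized at it.
\end{description}
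What remains is the \emph{final tableau} $\mathcal{T}^\Theta$. It is
\emph{open} if one of its states includes $\Theta$. The results below hold
however the choices left free in this section are made.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Soundness and completeness of the tableau}
\label{sec:correct}

\subsection{Soundness}

We show that satisfiable states are never removed. To realize an eventuality,
we must be able to choose the agent along whose relation it is postponed.

\begin{lemma}
\label{lem:expand}
Let a finite set $\Ga$ be true at a world $v$ of a model.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Some $\De\in\CSE(\Ga)$ is true at $v$.
\item Suppose that $\Ga$ contains $\xi=\neg\co{A}\vp$ but none of the formulae
  $\xi_a$, and let $b\in A$. Then $\De$ can be chosen to contain $\neg\vp$ or
  $\xi_b$, and to contain $\neg\vp$ if $\vp$ is false at $v$.
\end{enumerate}
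\end{lemma}

\begin{proof}
Call a set \emph{good} if it is generated and true at $v$; thus $\Ga$ is good.
When a good set is replaced, one of its replacements is good and strictly
larger. So every good set that is maximal under inclusion lies in $\CSE(\Ga)$,
which proves (i).

For (ii), note that if $\vp$ is false at $v$, then every maximal good set
contains $\neg\vp$, since otherwise (ev) would give a larger good set. It
therefore suffices to find a good set containing $\neg\vp$ or $\xi_b$, and to
extend it to a maximal one. Let $\Phi$ be maximal among the good sets that
contain no $\xi_a$. If $\neg\vp\in\Phi$, we are done. Otherwise $\xi$ has no
component in $\Phi$. Hence $\Phi$ was replaced and, by priority, this was done
by applying $(\beta)$ to an eventuality $\eta$. By
Proposition~\ref{prop:stable}, all its replacements $\Phi\cup\{\eta_c\}$ are
good. The maximality of $\Phi$ forces $\eta=\xi$, so $\Phi\cup\{\xi_b\}$ is
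good. \qed
\end{proof}

\begin{theorem}[Soundness]
\label{thm:sound}
If $\Theta$ is satisfiable, then $\mathcal{T}^\Theta$ is open.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:expand}(i), some satisfiable state of the initial tableau
includes $\Theta$. We show that each satisfiable state has the arrows and
paths required by (E1) and (E2) \emph{within the satisfiable states}. Then
none of these states can be the first of them to be removed. So let the state
$\De$ be true at $w$.

Let $\chi=\neg\di{A}\vp\in\De$, and choose $v\sim_Aw$ at which $\vp$ is false.
By Proposition~\ref{prop:stable}, $\Ga(\De,\chi)$ is true at $v$. Hence
Lemma~\ref{lem:expand}(i) gives a satisfiable $\chi$-successor of $\De$.

Let $\xi=\neg\co{A}\vp\in\De$. We may assume that $\neg\vp\notin\De$, so that
$\xi_{a_0}\in\De$ for some $a_0\in A$. Take an $A$-path from $w$ to a world
where $\vp$ is false, and prefix it with the trivial step $w\sim_{a_0}w$. This
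gives an $A$-path
\[
w=w_0\sim_{a_0}w_1\sim_{a_1}\dots\sim_{a_{m-1}}w_m
\]
with $\vp$ false at $w_m$ and $\xi$ true throughout. Put $a_m=a_0$ and
$\De_0=\De$. Suppose that $i<m$ and that the state $\De_i$ is true at $w_i$
and contains $\xi$ and $\xi_{a_i}$. The prestate
\[
\Ga(\De_i,\xi_{a_i})=\{\xi\}\cup\bigl(\De_i^{\{a_i\}}\setminus\{\xi_{a_i}\}\bigr)
\]
is true at $w_{i+1}$ by Proposition~\ref{prop:stable}. It contains no $\xi_a$,
since $\di{a}\co{A}\vp$ is not $\{a_i\}$-stable for $a\ne a_i$. So
Lemma~\ref{lem:expand}(ii) gives a $\xi_{a_i}$-successor $\De_{i+1}$ of
$\De_i$ that is true at $w_{i+1}$, contains $\xi$, and contains $\neg\vp$ or
$\xi_{a_{i+1}}$. Stop as soon as $\neg\vp$ appears, which by the same lemma
happens at $\De_m$ at the latest. The resulting path realizes $\xi$. \qed
\end{proof}

\subsection{Completeness}

We show that an open final tableau is a Hintikka structure. The cuts are there
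to secure \ref{CH3}.

\begin{lemma}
\label{lem:agree}
If $\De\xrightarrow{\chi}\De'$ with $\chi=\neg\di{A}\vp$, then $\De$ and
$\De'$ contain the same formulae $\di{B}\psi$ with $B\subseteq A$.
\end{lemma}

\begin{proof}
Since $\De'$ is an expansion of $\Ga(\De,\chi)$ and $\chi\in\De^A$, we have
\[
\{\neg\vp\}\cup(\De^A\setminus\{\chi\})\ \subseteq\ \De'\ \subseteq\ \ecl(\De^A).
\]
Let $\delta=\di{B}\psi$ with $B\subseteq A$. If $\delta\in\De$, then
$\delta\in\De'$ by the first inclusion.

Conversely, let $\delta\in\De'$, so that $\delta\in\cl(\De^A)$ by the second
inclusion. If $\delta\in\Sub(\De^A)$, put $\gamma=\delta$. Otherwise
$\delta=\di{a}\gamma$ for some $\gamma=\co{E}\varepsilon\in\Sub(\De^A)$ and
$a\in E\cap A$. Either way, $\gamma$ is an $A$-stable box in
$\Sub(\De^A)\cap\De'$ with $\delta$ as a component, and it suffices to show
that $\gamma\in\De$. If not, then $\neg\gamma\in\De^A$, because (cut) does not
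apply to $\De$. If $\neg\gamma\ne\chi$, then $\De'$ contains $\gamma$ and
$\neg\gamma$. If $\neg\gamma=\chi$, then $\De'$ contains the component $\vp$
of $\gamma$ as well as $\neg\vp$. Both are impossible. \qed
\end{proof}

\begin{theorem}[Completeness]
\label{thm:complete}
If $\mathcal{T}^\Theta$ is open, then its states form a Hintikka structure for
$\Theta$, and so $\Theta$ is satisfiable.
\end{theorem}

\begin{proof}
Put $H(\De)=\De$, and let $\De R_A\De'$ hold if there is an arrow from $\De$
to $\De'$ with a label of the form $\neg\di{A}\vp$. States are fully expanded,
which is \ref{CH1}. Conditions \ref{CH2} and \ref{CH4} hold because (E1) and
(E2) no longer apply, and \ref{CH3} is Lemma~\ref{lem:agree}. Now use
Lemma~\ref{lem:model}. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Complexity of the procedure and size of the model}
\label{sec:complexity}

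\begin{theorem}
\label{thm:main}
Let $\Theta$ be a finite set of \CMAELCD-formulae of total length $n$ in which
at most $k$ agents occur, $k\ge1$. The following are equivalent:
\begin{enumerate}
\item $\Theta$ is satisfiable;
\item there is a Hintikka structure for $\Theta$;
\item $\mathcal{T}^\Theta$ is open.
\end{enumerate}
The tableau $\mathcal{T}^\Theta$ can be computed in time $2^{O(kn)}$. If it is
open, it yields a model of $\Theta$ with $2^{O(kn)}$ worlds.
\end{theorem}

\begin{proof}
The equivalences are Theorems~\ref{thm:hintikka}--\ref{thm:complete}. Every
set of formulae met by the procedure is a subset of $\ecl(\Theta)$, which has
at most $N=2(k+1)n$ members. So there are at most $2^N$ prestates, at most
$2^N$ states and at most $N4^N$ arrows. Expanding a prestate takes at most
$2^{N+1}$ operations, each found and performed in time $2^{O(N)}$. There are
at most $2^N$ removals of states, and a removable state is found by inspecting
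the arrows and running one graph search for each eventuality. The total time
is $2^{O(N)}$. Finally, Lemma~\ref{lem:model} applied to an open final tableau
gives at most $2^{d+N}$ worlds, and $d\le kn$. \qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}

We have proved the tableau procedure of~\cite{AGS} correct from three lemmas:
one builds a model, one chooses an expansion, and one compares the two ends of
an arrow. The model is finite and is read directly off the labels of the final
tableau. The proofs allow any additional cuts on subformulae, since such cuts
preserve truth in one branch and stay within the extended closure. They
therefore also cover the version of the procedure with unrestricted analytic
cuts. Moreover, Lemma~\ref{lem:model} does not mention the tableau, so it
applies to any procedure that produces Hintikka structures, which is also the
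aim of the cut-free variant sketched in~\cite{AGS}.

\end{document}
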